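# Learned ride-hailing admission converges at rate 1/D for generic Poisson demand without a margin condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator that admits ride requests from a mean-demand fleet plan has to estimate demand from past days. Mo, Zhou, Zhang, and Yang (2026) compare their threshold policy under estimated and true Poisson arrival rates. Assuming a margin condition, they bound the difference in expected revenue by $O(D^{-1/2})$ after $D$ historical days, and they give an instance that attains this order. We study the same model, with Poisson rates that are constant on finitely many time intervals, and impose no margin condition. For every threshold, the same policy has a revenue gap of $O(1/D)$ at all arrival rates outside the zero set of a nonzero polynomial. An example attains this order on an open set of rates. For every rate vector, we show that all but finitely many thresholds satisfy the margin condition, and for those thresholds we identify the coefficient of $D^{-1/2}$. Projecting the estimated rates onto a suitable semialgebraic set gives a gap of $O(1/D)$ for every rate vector and every threshold. No learning policy has a loss of $o(1/D)$ on all instances. Revenue is averaged over the historical sample throughout. The constants depend on the instance, and the guarantee for the projected forecast is not uniform in the rates.

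## 1. Introduction

A fleet operator may turn down a ride because it expects a better use for the vehicle. That expectation comes from a demand forecast, so forecast errors change which rides are served. The operator would like to know how quickly their effect on revenue disappears as it collects more data.

Mo et al. (2026) study this question for learned spatial opportunity cost admission (LSOA). At each request, LSOA solves a regularized fleet plan and accepts if the fraction of a vehicle assigned to the request reaches a threshold $\gamma$. Let $G_D$ be its expected revenue with rates estimated from $D$ days, minus its expected revenue with the true rates. Their Theorem 3 gives $|G_D|=O(D^{-1/2})$ under Poisson arrivals and a margin condition, which limits how often planned fractions fall near $\gamma$. They also construct an instance with a gap of this order.

A small example suggests that the gap is usually much smaller. One vehicle can serve one ride, which must start in the first hour. Requests arrive at rate 1.5 in that hour and 3.5 in the next. In the setting of Section 6 with $\gamma=1/3$, LSOA accepts during the first 15 minutes and rejects afterward.

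If the first rate is overestimated by 0.1, the switch moves to minute 12.6 and the probability of serving a ride falls by 0.042. If the rate is underestimated by 0.1, the switch moves to minute 17.1 and the probability rises by 0.036. The average of the two effects is only $-0.003$. A bound that counts every changed decision as a loss cannot detect this cancellation.

The example raises three questions. Does the cancellation persist in a network, where one dispatch alters all later fleet states? When is the margin condition true? Can a different forecast remove the slow instances altogether?

Our answers assume Poisson rates that are constant on finitely many intervals. None assumes a margin condition.

1. **The rate is $1/D$ for generic demand.** For every network, threshold, and set of nonzero rates, there is a nonzero polynomial with zero set $\Sigma$ such that $|G_D|\le K/(D\,\delta^2)$. Here $\delta$ is the distance of the rate vector from $\Sigma$, capped at one. The bound holds for all $D\ge1$, uniformly over bounded rates (Theorem 1). Neither exponent can be improved (Proposition 1).

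2. **The margin condition holds at all but finitely many thresholds.** For every rate vector and every threshold outside a finite set, $G_D=A D^{-1/2}+O(1/D)$ with an explicit coefficient $A$. At the remaining thresholds, the gap still vanishes at a polynomial rate if ties with the threshold have probability zero (Theorem 2).

3. **A projected forecast attains $1/D$ on every fixed instance.** It leaves the plan and the threshold unchanged and has no exceptional rates or thresholds (Theorem 3). No learning policy achieves a loss of smaller order on all instances (Theorem 4).

Section 2.3 compares these results with the closest earlier work.

## 2. Literature review

We draw on work about decisions made from estimated models and on the geometry of parametric optimization.

### 2.1. Learning and plug-in decisions

Policies that apply thresholds to a re-solved plan have bounded regret in network revenue management (Bumpensanti and Wang 2020, Vera and Banerjee 2021). Jasin (2015) studies re-solving with unknown demand parameters. These papers let the horizon and capacity grow, whereas we fix the operating day and lengthen the history.

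Plug-in rules can converge faster than the estimates they use. This is known under margin conditions for classification (Audibert and Tsybakov 2007), policy learning (Luedtke and Chambaz 2017), and contextual linear optimization (Hu et al. 2022).

A separate, classical fact is that a smooth function of a sample mean has bias of order $1/D$. Mannor et al. (2007) use such expansions for value estimates in Markov decision processes. Elmachtoub et al. (2025) derive higher-order regret expansions for misspecified models under smoothness assumptions. When a function is only directionally differentiable, a bias of order $D^{-1/2}$ can remain (Shapiro 1991, Hirano and Porter 2012).

### 2.2. Generic regularity of optimization models

Semialgebraic optimization problems are well behaved at generic parameter values (see, for example, Bolte et al. 2011). We bound derivatives by inverse powers of the distance to an exceptional set. This device is due to Gromov (1987) and was developed by Kurdyka and Pawłucki (1997). Our projected forecast is a multivariate version of Hodges' superefficient estimator (van der Vaart 1998, Chapter 8).

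### 2.3. Differences from key references

The model, the policy, and the revenue comparison are those of Mo et al. (2026). We use their sensitivity lemma and their idea of coupling two policies until the first disagreement. Our examples build on their single-route instances.

Their analysis bounds the probability that a decision changes. Ours computes the signed effect of the changes and shows when it averages to zero. Their lower-bound instance is consistent with Theorem 1 because its rates belong to $\Sigma$.

The fast rates in Section 2.1 compare a plug-in rule with the optimal rule, for which a mistake near the decision boundary costs almost nothing. LSOA with true rates need not be optimal, and one changed decision at its threshold can cost an entire fare. We therefore rely on cancellation, which requires smoothness of expected revenue in the forecast. We derive that smoothness from the fleet model.

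## 3. Problem description

### 3.1. Requests and vehicles

There are $S$ regions and $C$ vehicles, and the operating day is $[0,H)$ with $H=T\Delta$. A request of type $z$, in a finite set $\mathcal Z$, has origin $o_z$, destination $d_z$, reward $r_z\in[0,R]$, and duration $\ell_z\Delta$ for a positive integer $\ell_z$. The day contains $I$ requests, with arrival times $t_1<\dots<t_I$.

Vehicle $c$ has a record $(s_c,u_c)$ giving the region and time at which it is next available. The initial records are fixed. A type-$z$ request at time $t$ is *feasible* if $t+\ell_z\Delta\le H$ and some vehicle has $s_c=o_z$ and $u_c\le t$. Accepting it earns $r_z$ and changes the record of the lowest-indexed such vehicle to $(d_z,t+\ell_z\Delta)$. Rejected requests are lost. Daily revenue lies between zero and $\overline W:=RCT$.

### 3.2. Demand information

A known map $\kappa:[0,H)\to\mathcal J$ assigns each time to one of finitely many demand contexts. Context $j$ has total duration $h_j>0$.

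**Assumption 1 (Poisson arrivals).** Each context is a finite union of intervals. Requests of different types form independent Poisson processes, and type $z$ has intensity $\alpha_{z,\kappa(t)}$ at time $t$. The operator observes $D\ge1$ complete historical days. These days and the operating day are independent and identically distributed.

This is the arrival model of Mo et al. (2026). We make explicit that $\kappa$ is a step function, as it is in all their examples. Assumption 1 is in force throughout.

Let $\mathcal E=\{(z,j):\alpha_{z,j}>0\}$ be the *support* of $\alpha$, which we take to be nonempty. We identify $\mathbb R^{\mathcal E}$ with the rate vectors that vanish outside $\mathcal E$.

## 4. Demand estimation and fleet planning

### 4.1. Arrival-rate estimation

Let $N^{\rm hist}_{z,j}$ be the historical count of type $z$ in context $j$. Let $N_{z,j|i}$ be the corresponding count before request $i$ on the operating day, and let $e_{j|i}\le h_j$ be the time spent in context $j$ before $t_i$. The historical and updated estimates are

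$$
\bar\alpha_{z,j}=\frac{N^{\rm hist}_{z,j}}{Dh_j},\qquad
\widehat\alpha_{z,j|i}=\frac{N^{\rm hist}_{z,j}+N_{z,j|i}}{Dh_j+e_{j|i}}. \tag{1}
$$

Both belong to $\mathbb R^{\mathcal E}$ almost surely.

### 4.2. Vehicle service planning

The plan looks ahead over intervals $\tau=0,\dots,L-1$. At time $t$ it uses the fleet records only through the supply counts
$$b_{s,\tau}(t)=\#\{c:s_c=s,\ u_c\le t+\tau\Delta\}.$$
A rate vector $\beta\ge0$ gives the forecasts
$$
q_{z,\tau}(t,\beta)=\mathbf 1\{t+(\tau+\ell_z)\Delta\le H\}\int_{t+\tau\Delta}^{t+(\tau+1)\Delta}\beta_{z,\kappa(u)}\,du .
$$

Fix a regularization parameter $\theta>0$. For a feasible request of type $z$, the plan solves

$$
\begin{aligned}
\max\quad &(r_z+\theta)y-\theta y^2+\sum_{q_{z',\tau}>0}\Big[(r_{z'}+\theta)x_{z',\tau}-\theta\frac{x_{z',\tau}^2}{q_{z',\tau}}\Big]\\
\text{s.t.}\quad &0\le y\le1,\qquad 0\le x\le q,\qquad \mathsf M(y,x)\le b .
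\end{aligned}\tag{2}
$$

Here $y$ is the planned fraction of the current ride, which departs in interval zero, and $x$ is the planned service of forecast rides. Row $(s,\tau)$ of the constant matrix $\mathsf M$ counts departures from $s$ through interval $\tau$, minus rides completed at $s$ by the start of that interval. Rows beyond the end of the day are redundant, so (2) is the plan of Mo et al. (2026).

Strict concavity makes the solution unique. Lemma 1 of Mo et al. (2026) states that, for fixed $b$ and $z$ and any nonnegative forecasts $q$ and $q'$,

$$|y(q)-y(q')|\le\|q-q'\|_1. \tag{3}$$

### 4.3. Threshold admission

Call $\sigma=(b,z)$ a *situation*. There are finitely many situations. Let $y_\sigma(t,\beta)$ be the optimal fraction in (2), with $y_\sigma=0$ for an infeasible request.

An *admission table* is a collection of measurable functions $a_\sigma:[0,H)\to\{0,1\}$ that reject infeasible requests. Write $V[a]$ for its expected revenue under the true rates $\alpha$. For a threshold $\gamma\in(0,1)$, the rate vector $\beta$ induces the table
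$$a^\beta_\sigma(t)=\mathbf 1\{y_\sigma(t,\beta)\ge\gamma\}.$$

The *reference policy* follows $a^\alpha$. The *learned policy* $\widehat\pi$ decides request $i$ using the table induced by $\widehat\alpha_{|i}$. The revenue gap is
$$G_D=V_{\widehat\pi}-V[a^\alpha].$$
As in Mo et al. (2026), $V_{\widehat\pi}$ averages over both the history and the operating day.

Let $y_i$ be the fraction planned for request $i$ by the reference policy. The margin condition of Mo et al. (2026) asks for a constant $M$ such that, for all $n\ge1$ and $m\in[0,1]$,

$$
\mathbb E\Big[\sum_{i\text{ feasible}}(n-i+1)\mathbf 1\{|y_i-\gamma|\le m\}\,\Big|\,I=n\Big]\le Mm\,\frac{n(n+1)}2. \tag{4}
$$

We do not assume (4).

## 5. Revenue guarantees

Section 5.1 fixes the threshold and treats generic rates. Section 5.2 fixes the rates and varies the threshold. Section 5.3 modifies the forecast to cover all cases. By the *primitives* we mean the network, request types, initial fleet, time grid, contexts, $L$, and $\theta$.

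### 5.1. Revenue convergence at generic arrival rates

**Theorem 1 (Inverse-linear convergence).** *Fix the primitives, a threshold $\gamma\in(0,1)$, and a support $\mathcal E$. There is a nonzero polynomial on $\mathbb R^{\mathcal E}$, with zero set $\Sigma$, for which the following holds. For each $\alpha_{\max}<\infty$ there is a constant $K$ such that*

$$
|G_D|\le\frac{K}{D\,\delta(\alpha)^2},\qquad \delta(\alpha):=\min\{1,\operatorname{dist}(\alpha,\Sigma)\}, \tag{5}
$$

*for all $D\ge1$ and all $\alpha\in(0,\alpha_{\max}]^{\mathcal E}\setminus\Sigma$.*

*Proof.* The proof is in Section EC.2. ∎

Away from $\Sigma$, a small forecast error only shifts the times at which the policy switches between acceptance and rejection. To first order, revenue changes linearly with the error. The historical estimate is unbiased, so this term has mean zero.

Within a bounded box, the points at distance at most $\delta$ from $\Sigma$ have volume $O(\delta)$ (Wongkew 1993). Hence, for each $\eta\in(0,1)$, all rates in the box outside a set of volume $\eta$ satisfy $|G_D|\le K'/(\eta^2D)$ for every $D$. The constant $K'$ does not depend on $\eta$.

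The proof uses (2) only to show that the acceptance sets are semialgebraic. It therefore also covers the Mean Demand Lookahead benchmark of Mo et al. (2026), which compares the values of two linear programs.

### 5.2. Revenue convergence at arbitrary arrival rates

Actual rates may lie in $\Sigma$, for example when two routes have equal demand. To describe the gap there, we need the value of a single decision.

Let $W$ be the reference policy's revenue on the operating day, and let $b(t)$ be its supply vector. Let $W^{t,z}$ be the revenue when an extra type-$z$ request is inserted at time $t$ and served if feasible, with all other requests decided by $a^\alpha$. For $\sigma=(b,z)$, define

$$
w_\sigma(t)=\alpha_{z,\kappa(t)}\,\mathbb E\big[\mathbf 1\{b(t)=b\}\,(W^{t,z}-W)\big]. \tag{6}
$$

A *breakpoint* is a time in $[0,H]$ that is congruent modulo $\Delta$ to zero, to a discontinuity of $\kappa$, or to an initial release time. The open intervals between consecutive breakpoints are the *pieces*. A *crossing* is a pair $(\sigma,t)$, with $t$ in a piece, such that $y_\sigma(t,\alpha)=\gamma$. Finally, let $\zeta\in\mathbb R^{\mathcal E}$ have independent $N(0,\alpha_{z,j}/h_j)$ coordinates.

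**Theorem 2 (Expansion without a margin assumption).** *Fix the primitives and any rate vector $\alpha$.*

*(i) There is a finite set $\Gamma$ such that the following holds for each $\gamma\in(0,1)\setminus\Gamma$. Condition (4) is satisfied, and there are finitely many crossings $(\sigma_k,t_k^*)$. At each of them, $y_{\sigma_k}(\cdot,\alpha)$ has a nonzero time derivative $\dot y_k$, and $y_{\sigma_k}(t_k^*,\cdot)$ has a directional derivative $y_k'(v)$ at $\alpha$ in every direction $v\in\mathbb R^{\mathcal E}$. Moreover,*

$$
G_D=\frac A{\sqrt D}+O\Big(\frac1D\Big),\qquad
A=\sum_k\frac{w_{\sigma_k}(t_k^*)}{|\dot y_k|}\,\mathbb E\,y_k'(\zeta). \tag{7}
$$

*(ii) For every $\gamma\in(0,1)$,*
$$
|G_D|\le\overline W\,\mathbb P(y_i=\gamma\text{ for some }i)+O\big(D^{-1/(2SL)}\big).
$$

*Proof.* The proof is in Section EC.3. ∎

Formula (7) locates the source of the square-root term. If the planned fraction is differentiable in the rates at every crossing, then each $y_k'$ is linear and $A=0$. For $\gamma\notin\Gamma$, a gap of order $D^{-1/2}$ thus requires a kink in the plan exactly at a crossing.

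### 5.3. A forecast with no exceptional instances

When the true rates lie on a kink or a discontinuity of the admission rule, sampling noise moves the estimate off it. The next forecast moves the estimate back.

Let $d_0=|\mathcal Z||\mathcal J|$. Section EC.4 constructs closed semialgebraic sets
$$X_0\subseteq X_1\subseteq\dots\subseteq X_{d_0}=\mathbb R_+^{d_0},\qquad \dim X_k\le k,$$
from the primitives and $\gamma$ alone. Choose the smallest $k$ with $\operatorname{dist}(\bar\alpha,X_k)\le D^{-1/4}$, and let $\widetilde\alpha$ be a point of $X_k$ nearest to $\bar\alpha$. The *projected policy* $\widetilde\pi$ follows $a^{\widetilde\alpha}$ for the whole day.

**Theorem 3 (Convergence with a projected forecast).** *For all primitives, every $\gamma\in(0,1)$, and every rate vector $\alpha$,*
$$|V_{\widetilde\pi}-V[a^\alpha]|=O(1/D),$$
*where the constant depends on the primitives, $\gamma$, and $\alpha$.*

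*Proof.* The proof is in Section EC.4. ∎

The order $1/D$ cannot be improved on all instances, even by abandoning LSOA.

**Theorem 4 (Lower bound for all learning policies).** *There are primitives, a threshold, and a segment of rate vectors $\{\alpha(\nu):1/2\le\nu\le1\}$ with the following property. Let $(\pi_D)$ be any sequence of nonanticipating, possibly randomized policies that observe $D$ historical days but not $\nu$. Then*
$$\limsup_{D\to\infty}D\,\big(V[a^{\alpha(\nu)}]-V_{\pi_D}\big)>0$$
*for all $\nu$ in a set of positive Lebesgue measure, where both revenues are evaluated under $\alpha(\nu)$.*

*Proof.* The proof is in Section EC.5. ∎

## 6. Case study

A network that can be solved by hand shows that Theorem 1 is sharp and that the exceptions in Theorems 1 and 2 are needed. Take $\Delta=\theta=1$, $H=3$, $L=2$, and one vehicle idle in region 1. There are three request types.

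| Type | Route | Duration | Reward |
|---|---|---|---|
| 1 | $1\to2$ | 2 | 3 |
| 2 | $1\to3$ | 1 | 0 |
| 3 | $3\to2$ | 1 | $r_3$ |

Except in part (b) below, the contexts are the three unit intervals, and $\alpha_z$ lists the three rates of type $z$.

**Proposition 1 (Sharpness).** *In each part, $c$ denotes a positive constant.*

*(a) Suppose only type 1 arrives and $\gamma=1/3$. If $\alpha_1=(3/2,7/2,0)$, then $DG_D\to-\frac{279}{512}e^{-3/8}$. The limit exists and is negative for all nearby rates with the same support.*

*(b) Suppose only type 1 arrives, there is a single context with rate $\alpha$, and $\gamma=1/3$. Then $G_D\le-c$ whenever $2-D^{-1/2}\le\alpha\le2$.*

*(c) Let $r_3=10$, $\alpha_1=(1/5,1,0)$, and $\alpha_2=\alpha_3=(1/5,1/5,1/5)$. Then $A>0$ in (7) for all but finitely many $\gamma\in(1/2,2/3)$.*

*(d) Let $r_3=2$, $\alpha_1=(1/8,0,0)$, $\alpha_2=(0,1/2,0)$, $\alpha_3=(0,1/4,1/4)$, and $\gamma=16/19$. Then ties with the threshold have probability zero under the reference policy, but $G_D\le-cD^{-1/4}$ for all large $D$.*

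*Proof.* The proof is in Section EC.6. ∎

Part (a) shows that the power of $D$ in (5) is optimal. Part (b) does the same for the power of $\delta$. In that example any admissible $\Sigma$ is finite, so $\delta(2-D^{-1/2})\ge D^{-1/2}$ for large $D$. A bound $K/(D\delta^p)$ with $p<2$ would then tend to zero along these rates, contradicting (b).

Part (c) shows that the square-root term can persist across an interval of thresholds. Part (d) shows that an exceptional threshold can give slower convergence even without ties.

## 7. Conclusion and Discussion

With piecewise-constant Poisson demand, estimation changes the expected revenue of LSOA by $O(1/D)$ at generic arrival rates. For any given rates, the margin condition fails at no more than finitely many thresholds. A projected forecast attains order $1/D$ on every fixed instance, and no learning policy attains a smaller order of loss on all of them.

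These results have limits. Our constants depend on the number of switching times across all fleet situations, and we do not show that they are polynomial in the size of the network. The bound of Mo et al. (2026), which is explicit once $M$ is known, may be smaller for short histories. The projected forecast needs a semialgebraic decomposition and is not proposed for city-scale use.

The cancellation also occurs across historical samples. For one particular history, the revenue difference can still be of order $D^{-1/2}$, with either sign. Bounds that remain informative as the market grows are an open problem.

---

# Electronic Companion

## EC.1. Switching times and revenue

Write $|U|$ for Lebesgue measure and $\|\cdot\|$ for the Euclidean norm. Set $\lambda=\max_j\sum_z\alpha_{z,j}$ and $h_{\min}=\min_jh_j$. Positive constants $K$ and $c$ may change from line to line and never depend on $D$.

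Given the history and $I$, the unordered arrival times are independent, with density at most $\lambda/\mathbb EI\le1/h_{\min}$. Thus, for any set $U$ determined by the history and $I$,

$$\mathbb E\big[\#\{i:t_i\in U\}\mid\text{history},I\big]\le I|U|/h_{\min}. \tag{EC.1}$$

By (1), $\widehat\alpha_{z,j|i}-\bar\alpha_{z,j}=(N_{z,j|i}-\bar\alpha_{z,j}e_{j|i})/(Dh_j+e_{j|i})$. Hence, for all $i$,

$$\|\widehat\alpha_{|i}-\bar\alpha\|_1\le\varepsilon:=\frac{I/h_{\min}+\|\bar\alpha\|_1}{D}. \tag{EC.2}$$

The moments of the Poisson distribution give, uniformly over bounded $\alpha$,

$$\mathbb E\|\bar\alpha-\alpha\|^2\le K/D,\qquad \mathbb E\|\bar\alpha-\alpha\|^4\le K/D^2,\qquad \mathbb E\varepsilon^2\le K/D^2. \tag{EC.3}$$

### EC.1.1. The effect of changing an admission table

Part (i) below is a continuous-time form of the performance difference argument of Kakade and Langford (2002). Part (ii) uses the fact that trip durations and planning offsets are multiples of $\Delta$.

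**Lemma EC.1.** *(i) If a table $a$ agrees with $a^\alpha$ at all times outside $U$, then*
$$\Big|V[a]-V[a^\alpha]-\sum_\sigma\int_0^H(a_\sigma-a^\alpha_\sigma)\,w_\sigma\,dt\Big|\le2\overline W\lambda^2|U|^2.$$

*(ii) Each $w_\sigma$ satisfies $|w_\sigma|\le\lambda\overline W$ and is $2T\lambda^2\overline W$-Lipschitz on every piece.*

*Proof.* (i) Let $W_{(i)}$ be the revenue from using $a$ for the first $i$ requests and $a^\alpha$ afterward. The revenue difference between the two tables is $\sum_i(W_{(i)}-W_{(i-1)})$. Term $i$ equals the value of $a-a^\alpha$ at request $i$, multiplied by the gain from accepting that request. This gain is computed with $a$ used before the request and $a^\alpha$ after it. Under a table, rejecting a request has the same effect as deleting it.

For a Poisson process $\mathcal N$ with intensity measure $\mu$, the Mecke equation (Last and Penrose 2017, Chapter 4) states that
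$$\mathbb E\sum_{x\in\mathcal N}f(x,\mathcal N\setminus\{x\})=\int\mathbb Ef(x,\mathcal N)\,\mu(dx).$$
It gives
$$V[a]-V[a^\alpha]=\sum_\sigma\int_U(a_\sigma-a_\sigma^\alpha)\,w^a_\sigma\,dt,$$
where $w^a_\sigma(t)$ is defined as in (6), but with $a$ used before time $t$.

The random variables defining $w^a$ and $w$ coincide unless a request arrives in $U$, which has probability at most $\lambda|U|$. Therefore
$$\sum_b|w^a_{(b,z)}(t)-w_{(b,z)}(t)|\le2\overline W\alpha_{z,\kappa(t)}\lambda|U|.$$
Summing over $z$ and integrating over $U$ proves (i).

(ii) The first bound is immediate. Let $t<t'$ lie in one piece, and suppose no request arrives in $[t,t']+\Delta\mathbb Z$. This fails with probability at most $\lambda T(t'-t)$.

The fleet records at $t$ and $t'$ are then equal. Every release time is congruent modulo $\Delta$ to an initial release time or an arrival time, so none lies in $[t,t']+\Delta\mathbb Z$. It follows that $b(t)=b(t')$. The inserted request is feasible at both times or at neither, and it receives the same vehicle.

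After insertion, the two runs differ only in that vehicle's release time, which is $t+\ell_z\Delta$ or $t'+\ell_z\Delta$. A later request $i$ uses this number only through comparisons with the times $t_i+\tau\Delta$. These comparisons have the same outcomes in both runs. By induction all later decisions agree, so $W^{t,z}=W^{t',z}$.

The random variable in (6) is bounded by $\overline W$ in absolute value, and $\kappa$ is constant on the piece. This proves (ii). ∎

### EC.1.2. From switching times to the revenue gap

Let $(\tilde a^\beta)$ be any family of tables, indexed by $\beta\in\mathbb R_+^{\mathcal E}$, with $\tilde a^\alpha=a^\alpha$. Let $B\subset\mathbb R_+^{\mathcal E}$ be the open ball around $\alpha$ of radius $\rho\le1$.

Call the family *$(n,K_0,\rho)$-regular* if there are at most $n$ triples $(\sigma_k,\chi_k,\phi_k)$ satisfying the two conditions below. Here $\chi_k\in\{-1,1\}$, and each *switching time* $\phi_k$ maps $B$ into a single piece.

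First, for $\beta\in B$ and every $t$ other than the breakpoints and the times $\phi_k(\alpha)$ and $\phi_k(\beta)$,

$$\tilde a^\beta_\sigma(t)-a^\alpha_\sigma(t)=\sum_{k:\sigma_k=\sigma}\chi_k\big(\mathbf 1\{t<\phi_k(\beta)\}-\mathbf 1\{t<\phi_k(\alpha)\}\big). \tag{EC.4}$$

Second, there are positively homogeneous functions $\psi_k$ on $\mathbb R^{\mathcal E}$ such that, on $B$,

$$|\phi_k(\beta)-\phi_k(\beta')|\le\frac{K_0}\rho\|\beta-\beta'\|,\qquad
|\phi_k(\alpha+v)-\phi_k(\alpha)-\psi_k(v)|\le\frac{K_0}{\rho^2}\|v\|^2. \tag{EC.5}$$

Then $\psi_k$ is the directional derivative of $\phi_k$ at $\alpha$, and it is $(K_0/\rho)$-Lipschitz.

**Lemma EC.2.** *For an $(n,K_0,\rho)$-regular family, let $\Psi=\sum_k\chi_kw_{\sigma_k}(\phi_k(\alpha))\,\psi_k$. Then, for all $D\ge1$,*

$$\Big|\mathbb EV[\tilde a^{\bar\alpha}]-V[a^\alpha]-\frac{\mathbb E\Psi(\zeta)}{\sqrt D}\Big|\le\frac K{D\rho^2}. \tag{EC.6}$$

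*If the family is $(a^\beta)$ itself, then also $|G_D-D^{-1/2}\mathbb E\Psi(\zeta)|\le K/(D\rho^2)$. The constant depends only on the primitives, $n$, $K_0$, and an upper bound on the rates.*

*Proof.* We first expand revenue in the rates. If $\|v\|<\rho$, the tables $\tilde a^{\alpha+v}$ and $a^\alpha$ agree outside a set of measure at most $nK_0\|v\|/\rho$. Lemma EC.1(i) and (EC.4) give
$$\Big|V[\tilde a^{\alpha+v}]-V[a^\alpha]-\sum_k\chi_k\int_{\phi_k(\alpha)}^{\phi_k(\alpha+v)}w_{\sigma_k}\,dt\Big|\le K\|v\|^2/\rho^2.$$
Each integral stays in one piece. Lemma EC.1(ii) and (EC.5) therefore yield

$$|V[\tilde a^{\alpha+v}]-V[a^\alpha]-\Psi(v)|\le K\|v\|^2/\rho^2. \tag{EC.7}$$

This inequality also holds for $\|v\|\ge\rho$, because revenues are bounded and $|\Psi(v)|\le K\|v\|/\rho$.

Now take $v=\bar\alpha-\alpha$. By (EC.3), the right side of (EC.7) has mean at most $K/(D\rho^2)$. Homogeneity gives $\mathbb E\Psi(v)=D^{-1/2}\mathbb E\Psi(\sqrt Dv)$.

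For i.i.d. centered variables $Y_1,\dots,Y_D$ with variance $s^2$, the Wasserstein-1 distance between $D^{-1/2}\sum_lY_l$ and $N(0,s^2)$ is at most $\mathbb E|Y_1|^3/(s^2\sqrt D)$ (Goldstein 2010). For a centered Poisson variable with parameter $\mu$, Cauchy–Schwarz gives $\mathbb E|Y_1|^3/s^2\le\sqrt{1+3\mu}$. Coupling the independent coordinates separately, we obtain
$$|\mathbb E\Psi(\sqrt Dv)-\mathbb E\Psi(\zeta)|\le K/(\rho\sqrt D).$$
This proves (EC.6).

It remains to compare $\widehat\pi$ with the table $a^{\bar\alpha}$ on the same stream. By (EC.3) and Markov's inequality, $\|v\|+\varepsilon\ge\rho$ has probability at most $K/(D\rho^2)$. Outside this event, all estimates lie in $B$.

Almost surely, no request arrives at a breakpoint or at a time $\phi_k(\alpha)$. By (EC.2), (EC.4), and (EC.5), a first disagreement then requires an arrival within $K_0\varepsilon/\rho$ of some $\phi_k(\bar\alpha)$. By (EC.1), this has probability at most
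$$\frac{2nK_0\,\mathbb E[I\varepsilon]}{\rho h_{\min}}\le\frac K{D\rho}.$$
Hence $|V_{\widehat\pi}-\mathbb EV[a^{\bar\alpha}]|\le K/(D\rho^2)$. ∎

## EC.2. Proof of Theorem 1

We use three standard facts (Bochnak et al. 1998, van den Dries and Miller 1996).

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic. In particular, derivatives of semialgebraic functions are semialgebraic.
- A nonempty semialgebraic set $Y\subseteq\mathbb R^d$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$, and its boundary has dimension less than $d$. If $\dim Y<d$, then $Y$ lies in the zero set of a nonzero polynomial.
- *Cell decomposition.* Given finitely many semialgebraic subsets of $\mathbb R^d\times\mathbb R$, one can partition $\mathbb R^d$ into finitely many connected semialgebraic $C^3$ submanifolds, called cells. Each cell carries finitely many semialgebraic $C^3$ functions $\phi_1<\phi_2<\cdots$. Each given set is a union of graphs of these functions and of the bands they delimit.

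*Step 1: Switching times on a cell.* In (2), write each forecast service amount as $q_{z',\tau}$ times a fraction in $[0,1]$. The objective and constraints become polynomial in $y$, these fractions, and $q$. The map $(t,\beta)\mapsto q$ is piecewise polynomial, and optimality is a first-order statement. Thus each acceptance set $\{(\beta,t):a_\sigma^\beta(t)=1\}$ is semialgebraic.

Let $d=|\mathcal E|$. Take a cell decomposition for the acceptance sets, the set $\mathbb R_+^d\times\mathbb R$, and the sets $\mathbb R^d\times\{u\}$ for all breakpoints $u$.

On a cell in $\mathbb R_+^d$, each function $\phi$ either equals a breakpoint identically or never meets one. In the second case, connectedness keeps it in one piece or outside $[0,H]$. Every table entry is constant on each band.

For each $\sigma$ and each $\phi$ lying in a piece, let $\chi$ be the table entry just below the graph minus the entry just above it. Keep the triples with $\chi\ne0$. Then (EC.4) holds for any two rate vectors in the cell, with a bound $n$ common to all cells.

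*Step 2: Derivative bounds.* We follow Gromov (1987). Let $\mathcal U$ consist of the coordinate vectors $e_p$ and the vectors $(e_p+e_{p'})/\sqrt2$ for $p\neq p'$. For each switching time $\phi$ on an open cell, each $u\in\mathcal U$, and each $l\in\{1,2,3\}$, take the boundaries of $\{\partial_u^l\phi>0\}$ and $\{\partial_u^l\phi<0\}$. Add all cells of dimension less than $d$ and the coordinate hyperplanes. The union has dimension less than $d$. Let $\Sigma$ be the zero set of a nonzero polynomial that vanishes on it.

Fix $\alpha\notin\Sigma$ and put $\rho=\delta(\alpha)/2$. The open ball of radius $2\rho$ around $\alpha$ lies in one open cell, and every $\partial_u^l\phi$ has constant sign on it.

For $\|\beta-\alpha\|<\rho$, set $g(x)=\phi(\beta+xu)$ for $|x|\le\rho$. Its values lie in one piece, whose length is at most $\Delta$. For $l=1,2$, the function $g^{(l)}$ is monotone and has constant sign. Hence $|g^{(l)}|\ge|g^{(l)}(0)|$ throughout $[0,\rho]$ or throughout $[-\rho,0]$.

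On that half-interval, the $l$th finite difference with step $\rho/l$ equals $(\rho/l)^l$ times a value of $g^{(l)}$. Its absolute value is at most $l\Delta$. Consequently,
$$|\partial_u\phi(\beta)|\le\Delta/\rho,\qquad|\partial_u^2\phi(\beta)|\le8\Delta/\rho^2.$$
Polarization bounds the mixed second derivatives in the same way.

*Step 3: Conclusion.* By Taylor's theorem, (EC.5) holds with $\psi_k(v)=\nabla\phi_k(\alpha)\cdot v$ and with $K_0$ depending only on $d$ and $\Delta$. The function $\Psi$ is linear, so $\mathbb E\Psi(\zeta)=0$. Lemma EC.2 gives (5). ∎

## EC.3. Proof of Theorem 2

By (3), $y_\sigma$ is continuous in $(t,\beta)$ while $t$ stays in a piece. For all $\beta,\beta'\ge0$, it also satisfies

$$|y_\sigma(t,\beta)-y_\sigma(t,\beta')|\le L\Delta\|\beta-\beta'\|_1. \tag{EC.8}$$

### EC.3.1. Structure of the planned fraction

**Lemma EC.3.** *For each situation $\sigma$ and piece $P$, there is a finite family $\mathcal F$ of rational functions of $(t,\beta)$ such that $y_\sigma$ equals some member of $\mathcal F$ at each point of $P\times(0,\infty)^{\mathcal E}$. The numerators and denominators have degree at most $SL$ in $t$, and the denominators are positive on this domain.*

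*Proof.* Feasibility is constant on $P$, so assume the request is feasible. Each forecast is linear in $\beta$, with coefficients that are nonnegative affine functions of $t\in P$. It is therefore identically zero or everywhere positive on the domain. Delete the zero forecasts, and treat $y$ as a service variable with $q=1$.

At an optimum, let $F$ index the variables strictly between their bounds. Restrict the active vehicle constraints to $F$, and let the rows of $\mathsf N$ be a maximal linearly independent subset of these restrictions. There are at most $SL$ rows. The chosen constraints read $\mathsf Nx_F=\mathsf b$, where $\mathsf b$ is affine in $q$.

Small moves in the kernel of $\mathsf N$ are feasible, so the gradient with respect to $x_F$ equals $\mathsf N^\top\mu$ for some $\mu$. With $Q=\operatorname{diag}(q_F)$, this gives
$$x_F=\frac{Q(r_F+\theta\mathbf 1-\mathsf N^\top\mu)}{2\theta},\qquad
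\mathsf NQ\mathsf N^\top\mu=\mathsf NQ(r_F+\theta\mathbf 1)-2\theta\mathsf b.$$

The matrix $\mathsf NQ\mathsf N^\top$ is positive definite on the whole domain, and all entries of the linear system are affine in $t$. The fraction $y$ is zero, one, or an affine function of $\mu$ with constant coefficients. Cramer's rule now gives the stated form. There are finitely many choices of active bounds and rows. ∎

Distinct rational functions of one variable agree at finitely many points. Hence, for fixed $\beta$, the piece $P$ splits into finitely many intervals, on each of which the continuous function $y_\sigma(\cdot,\beta)$ equals a single member of $\mathcal F$.

The next lemma is a quantitative form of a standard property of piecewise smooth functions (see Scholtes 2012).

**Lemma EC.4.** *Let $\phi$ be continuous on a ball around $\alpha$, and suppose it equals one of $\phi^1,\dots,\phi^p$ at each point. Suppose these functions all equal $\phi(\alpha)$ at $\alpha$, and their gradients and Hessians are bounded by $K_1$. Then $\phi$ is $pK_1$-Lipschitz and has a directional derivative $\psi$ at $\alpha$, with*
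$$|\phi(\alpha+v)-\phi(\alpha)-\psi(v)|\le pK_1\|v\|^2.$$

*Proof.* The image under $\phi$ of a segment of length $l$ is an interval covered by $p$ intervals of length at most $K_1l$. This gives the Lipschitz bound.

Let $x_0\le1$. The quotient $(\phi(\alpha+xv)-\phi(\alpha))/x$ is continuous for $x\in(0,x_0]$. It always lies within $K_1x_0\|v\|^2/2$ of one of the $p$ numbers $\nabla\phi^l(\alpha)\cdot v$. Its range is therefore an interval of length at most $pK_1x_0\|v\|^2$. Letting $x_0\downarrow0$ shows that the limit exists, and taking $x_0=1$ gives the bound. ∎

### EC.3.2. Proof of part (i)

Consider the rational functions $f(\cdot,\alpha)$ for all $\sigma$, $P$, and $f\in\mathcal F$. Let $\Gamma$ contain:

- their critical values on $P$, including the values of constant functions;
- their finite limits at the endpoints of $P$;
- the values at which two distinct such functions on the same piece meet.

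This set is finite. Fix $\gamma\notin\Gamma$.

On each piece, $y_\sigma(\cdot,\alpha)-\gamma$ has finitely many zeros, all simple, and nonzero limits at the endpoints. The set of times at which some $|y_\sigma(t,\alpha)-\gamma|$ is at most $m$ thus has measure at most $Km$. By (EC.1), the left side of (4) is at most $n^2Km/h_{\min}$. This proves (4).

Fix a crossing $(\sigma_k,t_k^*)$, and call $f\in\mathcal F$ *active* if $f(t_k^*,\alpha)=\gamma$. By the choice of $\Gamma$, all active functions coincide as functions of $t$ at $\beta=\alpha$. They share the slope $\dot y_k\ne0$ at $t_k^*$. By continuity, $y_{\sigma_k}$ takes only the values of active functions near $(t_k^*,\alpha)$.

Choose a small closed interval around $t_k^*$. For $\beta$ near $\alpha$, the function $y_{\sigma_k}(\cdot,\beta)-\gamma$ is strictly monotone on this interval and has opposite signs at its ends. It has a unique root $\phi_k(\beta)$ there, which is continuous in $\beta$. This root is one of the roots of the active functions, and these are smooth by the implicit function theorem. Lemma EC.4 gives (EC.5) on a sufficiently small ball.

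Outside the intervals around its crossings, $|y_\sigma(\cdot,\alpha)-\gamma|$ is bounded away from zero on the pieces. By (EC.8), the table does not change there when $\beta$ is close to $\alpha$. Thus (EC.4) holds with $\chi_k=-\operatorname{sgn}\dot y_k$, and the family $(a^\beta)$ is regular.

As $\beta\to\alpha$, the slope of $y_{\sigma_k}(\cdot,\beta)$ between $t_k^*$ and $\phi_k(\beta)$ is $\dot y_k+o(1)$ wherever it exists. Therefore
$$\gamma-y_{\sigma_k}(t_k^*,\beta)=(\dot y_k+o(1))(\phi_k(\beta)-t_k^*).$$
It follows that $y_k'(v)$ exists and equals $-\dot y_k\psi_k(v)$. Hence $\chi_k\psi_k=y_k'/|\dot y_k|$, and Lemma EC.2 gives (7). ∎

### EC.3.3. Proof of part (ii)

Let $U_m$ be the set of times at which $0<|y_\sigma(t,\alpha)-\gamma|\le m$ for some $\sigma$.

If $f(\cdot,\alpha)\not\equiv\gamma$, then $f(\cdot,\alpha)-\gamma$ is a nonzero polynomial of degree $l\le SL$ divided by a bounded positive function. For $l\ge1$, factoring the polynomial shows that $|f-\gamma|\le m$ forces $t$ to lie within $Km^{1/l}$ of a complex root. For $l=0$, the inequality has no solution when $m$ is small. Since also $|U_m|\le H$, we obtain $|U_m|\le Km^{1/(SL)}$ for all $m\geq0$.

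Run the learned and reference policies on the same stream, and put $m=L\Delta(\|\bar\alpha-\alpha\|_1+\varepsilon)$. By (EC.2) and (EC.8), a first disagreement at request $i$ implies $|y_i-\gamma|\le m$. So either $y_i=\gamma$ or $t_i\in U_m$.

By (EC.1), Cauchy–Schwarz, and Jensen's inequality, the probability of an arrival in $U_m$ is at most
$$K\,\mathbb E\big[Im^{1/(SL)}\big]\le K(\mathbb Em^2)^{1/(2SL)}=O\big(D^{-1/(2SL)}\big).$$
The revenues are equal without a disagreement and differ by at most $\overline W$ otherwise. ∎

## EC.4. Proof of Theorem 3

We construct the sets $X_k$ by descending induction from $X_{d_0}=\mathbb R_+^{d_0}$. Given $X_k$, take a cell decomposition as in Step 1 of Section EC.2, now over $\mathbb R^{d_0}$ and with $X_k\times\mathbb R$ among the given sets. Form the union of

- the cells in $X_k$ of dimension less than $k$, and
- the sets $\overline Y\setminus Y$ for the $k$-dimensional cells $Y\subseteq X_k$.

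Let $X_{k-1}$ be the closure of this union. It is a closed semialgebraic subset of $X_k$ of dimension at most $k-1$. In particular, $X_{-1}=\varnothing$.

Fix $\alpha$, and let $k$ satisfy $\alpha\in X_k\setminus X_{k-1}$. Then $\alpha$ lies in a $k$-dimensional cell $Y$ and in the closure of no other cell of $X_k$. Thus $X_k$ coincides near $\alpha$ with the $C^3$ manifold $Y$. The nearest-point map $\Pi$ onto $X_k$ is therefore single-valued and $C^2$ near $\alpha$ (Foote 1984). It takes values in $Y$ there, and $\Pi(\alpha)=\alpha$.

On a small ball around $\alpha$ in $\mathbb R^{\mathcal E}$, set $\tilde a^\beta=a^{\Pi(\beta)}$. Elsewhere set $\tilde a^\beta=a^\alpha$. By Step 1 of Section EC.2, this family satisfies (EC.4) with switching times $\phi\circ\Pi$, where $\phi$ ranges over the switching times on $Y$. These compositions are $C^2$, so the family is regular with linear $\Psi$. Then (EC.6) gives
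$$\mathbb EV[\tilde a^{\bar\alpha}]-V[a^\alpha]=O(1/D).$$

For large $D$, the radius of the ball exceeds $D^{-1/4}$, and $\operatorname{dist}(\alpha,X_{k-1})>2D^{-1/4}$. If $\|\bar\alpha-\alpha\|\le D^{-1/4}$, the projected policy then selects the index $k$ and follows $\tilde a^{\bar\alpha}$. By (EC.3), the complementary event has probability at most $D\,\mathbb E\|\bar\alpha-\alpha\|^4=O(1/D)$. Since revenue is bounded, the theorem follows. ∎

## EC.5. Proof of Theorem 4

We construct rates at which the reference policy is optimal, and then apply Le Cam's two-point method (Tsybakov 2009).

*The instance.* Take one vehicle idle in region 1, $\Delta=\theta=L=1$, and $H=2$. Two types travel from region 1 to region 2 in one time unit, with rewards 2 and 6. Each has rate $\nu\in[1/2,1]$ on $[0,1)$ and rate zero on $[1,2)$. At most one ride can be served. Put
$$m(t)=\nu(1-t),\qquad m^*=\tfrac12\log2,\qquad \gamma=\frac{1-m^*}{1+m^*}<\frac12.$$

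In (2), the marginal value of high-reward service lies in $[5,7]$, and that of low-reward service lies in $[1,3]$. The plan uses the whole vehicle and gives priority to the high reward. Equality of marginal values gives the same service fraction to the current request and the forecast of its type.

The planned fraction is therefore $1/(1+m(t))$ for a high-reward request and $(1-m(t))/(1+m(t))$ for a low-reward request. The reference policy accepts every feasible high-reward request. It accepts a feasible low-reward request exactly when $t\ge t^*(\nu):=1-m^*/\nu$.

*The loss of an arbitrary policy.* Let $g$ solve
$$g'=(6-g)_++(2-g)_+,\qquad g(0)=0.$$
Then $g(m)=4(1-e^{-2m})$ for $m\le m^*$, so $g(m^*)=2$. Also $g'\le2(6-g)_+$, which implies $g'\ge6-g\ge6e^{-2}$ on $[0,1]$.

For any policy, let $a_i$ be its decisions and let $\tau$ be its acceptance time, with $\tau=1$ if it accepts nothing. Write $r_i$ for the reward of request $i$, and put $g_i=g(m(t_i))$. We have
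$$g(\nu)=g(m(\tau))+\int_0^\tau\nu g'(m(t))\,dt.$$
Since $\tau$ is a stopping time, the integral has the same mean as $\sum_{t_i\le\tau}(r_i-g_i)_+$. Moreover, $g(m(\tau))=\sum_ia_ig_i$. Thus

$$g(\nu)-V_{\pi_D}=\mathbb E\sum_{t_i\le\tau}\big[(r_i-g_i)_+-a_i(r_i-g_i)\big]. \tag{EC.9}$$

Every summand is nonnegative, and all summands vanish for the reference policy. Hence (EC.9) equals the loss $\mathcal L_D(\nu):=V[a^{\alpha(\nu)}]-V_{\pi_D}$.

Let $p_\nu(t)$ be the probability that $\pi_D$ accepts a low-reward request at time $t$ when it is the first request of the day. This probability is over the history and any randomization. Such a first request has density $\nu e^{-2\nu t}\ge e^{-2}/2$. Keeping only its term in (EC.9) gives

$$\mathcal L_D(\nu)\ge c\int_0^1|t-t^*(\nu)|\;\big|p_\nu(t)-\mathbf 1\{t\ge t^*(\nu)\}\big|\,dt. \tag{EC.10}$$

*Two nearby rates.* For $\nu\in[1/2,3/4]$, set $\nu'=\nu+1/(4\sqrt D)$. The Kullback–Leibler divergence between the two laws of the history is
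$$2D\big(\nu\log(\nu/\nu')+\nu'-\nu\big)\le2D(\nu'-\nu)^2/\nu'\le1/4.$$
By Pinsker's inequality, $|p_\nu(t)-p_{\nu'}(t)|\le1/2$ for all $t$. So $(1-p_\nu(t))+p_{\nu'}(t)\ge1/2$.

The interval $(t^*(\nu),t^*(\nu'))$ has length at least $m^*/(4\sqrt D)$. Restricting (EC.10) to its middle third, for both rates, gives
$$\mathcal L_D(\nu)+\mathcal L_D(\nu')\ge c_0/D$$
for an absolute constant $c_0>0$.

Let $f_D=\min\{D\mathcal L_D,c_0\}$. Then $f_D(\nu)+f_D(\nu')\ge c_0$. Integrating over $\nu\in[1/2,3/4]$ shows that $\int_{1/2}^1f_D\ge c_0/8$. The functions $f_D$ are bounded, so the reverse Fatou lemma gives $\int_{1/2}^1\limsup_Df_D\ge c_0/8$. ∎

## EC.6. Proof of Proposition 1

Suppose the vehicle is idle in region 1. Write $q_1=q_{1,0}$, $q_2=q_{2,0}$, and $q_3=q_{3,1}$.

For a type-2 request at any time, the plan satisfies

$$y\le\max\{1/2,q_3\}. \tag{EC.11}$$

Otherwise a small decrease in $y$ would remain feasible and would raise the objective, because its marginal value $1-2y$ is negative.

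A type-1 request is feasible only for $t\le1$. Let $0<t<1$. Type-1 service has capacity $1+q_1\ge1$ and marginal value at least 2. Idling, or serving type 2 without a type-3 continuation, has marginal value at most 1. The plan therefore divides the whole vehicle between type 1 and the chain of types 2 and 3. The current and forecast type-1 rides receive the same fraction $y$. If $x$ is the flow on the chain, then

$$(1+q_1)y+x=1,\qquad 0\le x\le\min\{q_2,q_3\}. \tag{EC.12}$$

*Part (a).* Here $x=0$, so a feasible request is accepted exactly when $q_1\le2$. Abbreviate the two positive rates by $\alpha_1$ and $\alpha_2$. By (1), the forecast at a first request at time $t$ is
$$\frac{(1-t)\beta_1}{1+ut}+t\beta_2,\qquad\text{with }\beta=\bar\alpha,\ u=1/D.$$
For $(\beta,u)$ near $((3/2,7/2),0)$, this expression increases in $t\in[0,1]$. It equals 2 at a time $\phi(\beta,u)$ that is smooth in $(\beta,u)$. If the first request is rejected, later requests have larger forecasts and are rejected too.

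The expected revenue given such a history is thus $3(1-e^{-\alpha_1\phi(\bar\alpha,1/D)})$. Taylor's theorem and (EC.3) give
$$DG_D\to3\alpha_1e^{-\alpha_1\phi}\Big[\partial_u\phi+\frac12\sum_{j=1}^2\alpha_j\big(\partial_j^2\phi-\alpha_1(\partial_j\phi)^2\big)\Big],$$
with all terms evaluated at $(\alpha,0)$. This limit is continuous in $\alpha$.

We have $\phi(\beta,0)=(2-\beta_1)/(\beta_2-\beta_1)$. At $\alpha=(3/2,7/2)$,
$$\phi=\tfrac14,\qquad \partial_u\phi=\tfrac9{64},\qquad \partial_1\phi=\partial_1^2\phi=-\tfrac38,\qquad \partial_2\phi=-\tfrac18,\qquad \partial_2^2\phi=\tfrac18.$$
The bracket equals $-31/256$, which gives the stated limit.

*Part (b).* For $\alpha\le2$, the reference policy serves the first request in $[0,1]$, and no policy earns more on any stream. The learned policy earns nothing if $N^{\rm hist}>2(3D+1)$.

This count is Poisson with mean $3D\alpha\ge6D-3\sqrt D$. By monotonicity in the mean and the central limit theorem, the event has probability bounded below uniformly in $D$. Since $\alpha\ge1$, the conditional loss on this event is at least $3(1-e^{-1})$.

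*Part (c).* The chain has marginal value at least 8, which exceeds that of type 1. For rates near $\alpha$, (EC.12) gives
$$y=\frac{1-\min\{q_2,q_3\}}{1+q_1}.$$
At the true rates this is $2/(3+2t)$, which crosses $\gamma$ at $t^*=1/\gamma-3/2$.

By (EC.11), type-2 fractions stay below $\gamma$, and the reference policy never sends the vehicle to region 3. So this is the only crossing with nonzero weight, and its weight is $\frac35e^{-t^*/5}>0$.

Since $q_2=q_3$ at $\alpha$, the derivative $y'(\zeta)$ equals a linear function of $\zeta$ minus $\min\{\xi_2,\xi_3\}/(1+q_1)$. Here $\xi_2$ and $\xi_3$ are the induced perturbations of $q_2$ and $q_3$. They are independent, nondegenerate, centered normal variables, so their minimum has negative mean. Hence $A>0$ for $\gamma\in(1/2,2/3)\setminus\Gamma$.

*Part (d).* Let $\bar q=q_2q_3/(q_2+q_3)$. The marginal values of type 1 and the chain are $4-2y$ and $4-2x/\bar q$. They are equal at the feasible choice $x=\bar qy$, so $y=1/(1+q_1+\bar q)$. A type-1 request is accepted exactly when $q_1+\bar q\le3/16$. At the true rates,
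$$q_1+\bar q=\frac{1-t}8+\frac t{4t+2}=\frac3{16}-\frac{(2t-1)^2}{16(2t+1)}.$$
Thus the reference policy accepts the first type-1 request, with a tie only at $t=1/2$. By (EC.11), it rejects type 2.

By (EC.2) and (EC.3), all estimated type-3 rates stay below $1/2$ except on an event of probability $O(1/D)$. Outside that event, the learned policy also rejects type 2 and earns no more than the reference policy.

By the central limit theorem, the event that $\bar\alpha\ge(1+D^{-1/2})\alpha$ in every coordinate has probability bounded below for large $D$. On this event, for large $D$, the estimate at the first request is at least $(1+\frac12D^{-1/2})\alpha$. The quantity $q_1+\bar q$ is nondecreasing and homogeneous of degree one in the rates. Its estimate therefore exceeds $3/16$ whenever $|t-1/2|\le cD^{-1/4}$, for a sufficiently small $c$.

Independently of the history, with probability at least $c'D^{-1/4}$ the day contains exactly one request, of type 1, in this window. The learned policy then loses a reward of 3. Hence $G_D\le-c''D^{-1/4}+O(1/D)$. ∎
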